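\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Um}{\mathbf{U}}
\newcommand{\Cm}{\mathbf{C}}
\newcommand{\Gm}{\mathbf{G}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\gap}{\operatorname{gap}}

\begin{document}

\title{A Greedy Proof of the Robust Generalization Bound with Second-Order Statistics of Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust generalization bounds relate the adversarial error of a deep neural network (DNN) to its performance on the training set. Jin, Yi, Huang, Schewe and Huang gave such a bound in terms of weight correlation matrices, through a PAC-Bayesian analysis of correlated Gaussian perturbations. In this paper, we give a short elementary proof. We scale up the network and greedily approximate each layer by a sum of rank-one matrices from a fixed finite set. Each step lowers the squared Frobenius norm by a constant multiple of the number of bits needed to record it. Hoeffding's inequality and one union bound then control the robust error, and the correlation terms are handled by inspecting diagonal entries. The proof needs no PAC-Bayesian theorem, random matrix estimate or grid of scales. It yields a stronger inequality, with explicit constants and no logarithmic factors in the depth, width or sample size.
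\end{abstract}

\begin{IEEEkeywords}
DNNs, Adversarial robustness, Margin bounds, Greedy approximation, Occam's razor.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{mall} changes to an input can alter the prediction of a DNN~\cite{szegedy}. Adversarial training~\cite{madry} counters this on the training set, and a robust generalization bound says how much of the protection carries over to new data.

The main theorem of Jin et al.~\cite[Thm.~III.5]{jin} is a bound of this kind for ReLU networks. It involves the norms of the weights, together with the correlation matrices of a random weight perturbation over clean and adversarial data, and it motivates their training method S$^2$O. Its proof combines a derandomized PAC-Bayesian theorem, perturbation lemmas for robust margins, a spectral norm estimate for Gaussian matrices with dependent entries, a Kullback--Leibler (KL) computation, a grid of priors and a determinant inequality.

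We prove the theorem by counting. The only outside result used, beyond basic linear algebra and analysis, is Hoeffding's inequality.

\subsection{Related work}

The PAC-Bayesian framework~\cite{mcallester} was used by Neyshabur et al.~\cite{neyshabur} to obtain spectrally normalized margin bounds. Farnia et al.~\cite{farnia} adapted their argument to particular attacks, and Xiao et al.~\cite{xiao} to worst-case attacks. We take the rescaling of layers and the layerwise perturbation estimate from~\cite{neyshabur}. From~\cite{xiao} we take the idea of comparing two networks at the same adversarial input. Recently, Yi et al.~\cite{yi} optimized over anisotropic posteriors and removed a logarithmic factor for the clean loss. Their analysis keeps the PAC-Bayesian theorem, Gaussian concentration and the grid of priors.

Compression and covering offer a second route. The argument closest to ours is that of Arora et al.~\cite[Sec.~2.2]{arora}, who recover the clean bound of~\cite{neyshabur} up to unspecified logarithmic factors. They discard small singular values, round the remaining factors and count parameters. We follow their plan of approximating each layer in spectral norm by a matrix with a short description. Balda et al.~\cite{balda} applied compression to $\ell_\infty$ attacks through sparsity. Coverings combined with Rademacher complexity give bounds of other forms, both clean~\cite{bartlett,shamir} and robust~\cite{xiao2}.

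Our approximation step is the energy decrement argument behind the weak regularity lemma of Frieze and Kannan~\cite{frieze}, run with a fixed step size as in~\cite{ttv}, over standard nets of the sphere~\cite[Ch.~4]{vershynin}. The covering estimate it gives is not new: for square matrices it is contained, up to constants, in Hinrichs et al.~\cite{hpv}. Weighting a union bound by description length is the classical Occam argument~\cite{blumer}. Our contribution is the short proof obtained by putting these ideas together.

\subsection{Motivation and contributions}

Rescaling a layer of a ReLU network does not change its predictions. One can therefore fix the accuracy of approximation once and for all, and enlarge the network until that accuracy suffices.

\vspace{1.5mm}
\noindent\emph{Sketch for Section~\ref{sec:plain}. Every $p\times q$ matrix $\A$ can be described, up to spectral error $2\sqrt{p+q}$, with $\mathcal O(\|\A\|_F^2)$ bits. Applied to the enlarged network, this gives a robust generalization bound in which no correlation matrix appears.}

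\vspace{1.5mm}
\noindent\emph{Sketch for Section~\ref{sec:corr}. A correlation matrix has unit diagonal. As a result, the correlation terms of~\cite{jin} can only increase that bound.}

\begin{rem}
Table~\ref{tab:compare} compares the ingredients of the three approaches. To reach the theorem of~\cite{jin} along the lines of~\cite{arora}, one would have to choose a rounding precision, bound the resulting second error, make the count uniform over ranks and norms, and control the logarithms. Here a single identity, \eqref{eq:drop}, produces an approximation that is already discrete and also bounds its description length. One family of events then serves all weights and all margins.
\end{rem}

\begin{table*}[t]
\centering
\caption{Ingredients of the three approaches.}
\label{tab:compare}
\begin{tabular}{llll}
\toprule
Task & PAC-Bayes \cite{xiao,jin} & Compression, clean loss \cite{arora} & This paper\\
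\midrule
Sample to population & PAC-Bayesian theorem, derandomization & Concentration, union bound & Hoeffding, union bound\\
Spectral error of a layer & Random matrix tail bound & Truncation, then rounding & Greedy step \eqref{eq:drop}\\
Complexity of a layer & Gaussian KL divergence & Parameters times precision & The same step\\
Unknown size of the weights & Grid of priors, further union bound & Left implicit & No step needed\\
\bottomrule
\end{tabular}
\end{table*}

\section{Preliminaries}

\subsection{Basic notation}

Let $\D$ be a distribution on pairs $(\x,y)$ with $\x\in\mathbb R^d$, $\|\x\|_2\le B$ and $y\in\{1,\dots,n_y\}$, where $n_y\ge2$. We write $\widehat\D$ for the empirical distribution of $m$ independent samples from $\D$. Hoeffding's inequality~\cite{hoeffding} states that, for a fixed measurable set $E$ and $s>0$,
\begin{equation}\label{eq:hoeffding}
\mathbb P\big[\D(E)>\widehat\D(E)+s\big]\le e^{-2ms^2}.
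\end{equation}

A network $\w=(\W_1,\dots,\W_n)$ computes
\[
f_\w(\x)=\W_n\,\phi(\W_{n-1}\cdots\phi(\W_1\x)\cdots),
\]
where $\phi$ is the coordinatewise ReLU, $\W_l\in\mathbb R^{h_l\times h_{l-1}}$, $h_0=d$ and $h_n=n_y$. The formulas of~\cite{jin} are written for $h\times h$ layers; we allow any fixed widths. With $\|\cdot\|_2$ and $\|\cdot\|_F$ the spectral and Frobenius norms, put
\[
r_l=\sqrt{h_l+h_{l-1}},\qquad H=\sum_{l=1}^n r_l,
\]
\[
P=\prod_{l=1}^n\|\W_l\|_2,\qquad
\Psi=P^2\sum_{l=1}^n\frac{\|\W_l\|_F^2}{\|\W_l\|_2^2}.
\]
In all bounds the layers of $\w$ are nonzero, so that $\Psi$ is defined. If a layer vanishes, both losses below equal $1$.

\subsection{Robust margin loss}

Fix an $\ell_2$ attack radius $\epsilon\ge0$ and let $\rho=B+\epsilon$. The margin of $\w$ at $(\x,y)$ is
\[
M_\w(\x,y)=f_\w(\x)[y]-\max_{j\ne y}f_\w(\x)[j].
\]
Multiplying one layer by $s>0$ multiplies $M_\w$ by $s$. As in~\cite{xiao,jin}, the robust loss charges an example unless the margin is attained on the whole ball around it:
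\[
\Lc^{adv}_\gamma(f_\w)=\D\Big\{(\x,y):\min_{\|\x'-\x\|_2\le\epsilon}M_\w(\x',y)\le\gamma\Big\}.
\]
The empirical loss $\widehat\Lc^{adv}_\gamma$ has $\widehat\D$ in place of $\D$. The quantity to be bounded is
\[
\gap_\gamma(\w)=\Lc^{adv}_0(f_\w)-\widehat\Lc^{adv}_\gamma(f_\w).
\]

\subsection{The PAC-Bayesian bounds of Jin et al.}
\label{sec:target}

Let $\Um_l$ be a centered Gaussian $h_l\times h_{l-1}$ matrix whose $N_l=h_lh_{l-1}$ entries have variance $\sigma^2$ and may be dependent. Let $\R_l$ be the $N_l\times N_l$ correlation matrix of these entries, and let
\[
\R^c_l=\sigma^{-2}\,\mathbb E(\Um_l^\top\Um_l),\qquad
\R^r_l=\sigma^{-2}\,\mathbb E(\Um_l\Um_l^\top).
\]
Jin et al.\ give two bounds, which differ only in two quantities that we call $\Gamma$ and $\Delta$.

\emph{Case (a): one perturbation}~\cite[Thm.~III.2]{jin}. Here
\[
\Gamma=\sum_l\big(\|\R^c_l\|_2^{1/2}+\|\R^r_l\|_2^{1/2}\big),\quad
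\Delta=-\sum_l\ln\det\R_l.
\]

\emph{Case (b): clean and adversarial data}~\cite[Thm.~III.5]{jin}. Each layer now has two such perturbations, one for each kind of data. Let $\Lambda_{l,\min}$ and $\Lambda_{l,\max}$ be the least and greatest eigenvalues occurring in the two matrices $\R_l$. Let $\Lambda^c_{l,\max}$ be the larger of the two values of $\|\R^c_l\|_2^{1/2}$, and define $\Lambda^r_{l,\max}$ likewise. Here
\begin{align*}
\Gamma&=\sum_l\big(\Lambda^c_{l,\max}+\Lambda^r_{l,\max}\big),\\
\Delta&=-\sum_l\ln\big(\Lambda_{l,\min}^{k_l}\Lambda_{l,\max}^{N_l-k_l}\big),\quad
k_l=\frac{N_l(\Lambda_{l,\max}-1)}{\Lambda_{l,\max}-\Lambda_{l,\min}}.
\end{align*}
If $\Lambda_{l,\min}=\Lambda_{l,\max}$, both equal $1$ and the $l$-th term of $\Delta$ is read as $0$. In either case, a singular $\R_l$ gives $\Delta=+\infty$.

With $\Phi=\Gamma^2\Psi$, the derivation in~\cite{jin} leads to
\begin{equation}\label{eq:target}
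\gap_\gamma(\w)\le C\sqrt{\frac{\rho^2c^2\Phi/\gamma^2+\Delta+\ln\frac{nm}{\delta}}{m}}
\end{equation}
for all $\w$, with probability at least $1-\delta$. Here $C$ is an unspecified constant, and $c=\sqrt{2\ln(4n)}+c_1(1+\sqrt{\ln h})>1$ for an absolute constant $c_1>0$. As in~\cite{neyshabur,xiao}, the result is displayed with $\gamma^2$ under the entire numerator:
\begin{equation}\label{eq:printed}
\gap_\gamma(\w)\le C\sqrt{\frac{\rho^2c^2\Phi+\Delta+\ln\frac{nm}{\delta}}{\gamma^2m}}.
\end{equation}
We treat both forms.

\section{Greedy approximation and robust generalization}

Section~\ref{sec:plain} gives a bound that depends on the weights alone. Section~\ref{sec:corr} deduces the bounds of Section~\ref{sec:target} from it.

\subsection{Robust generalization bound without correlation matrices}
\label{sec:plain}

\begin{thm}[Correlation-free bound]\label{thm:plain}
Let $\delta\in(0,1)$. With probability at least $1-\delta$, all networks $\w$ and all $\gamma>0$ satisfy
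\begin{equation}\label{eq:plain}
\gap_\gamma(\w)\le\sqrt{\frac{384\,\rho^2H^2\Psi}{\gamma^2m}+\frac{\ln(1/\delta)}{2m}}.
\end{equation}
\end{thm}
\begin{proof}
See Appendix~\ref{app:plain}.
\end{proof}

\begin{rem}
For $h\times h$ layers, $H^2=2n^2h$. Thus \eqref{eq:plain} has the complexity term of Xiao et al.~\cite{xiao} without its factor $\ln(nh)$.
\end{rem}

\subsection{Bounds with correlation matrices over clean and adversarial data}
\label{sec:corr}

\begin{thm}[The bounds of Jin et al.]\label{thm:main}
Let $\delta\in(0,1)$ and $c\ge1$. With probability at least $1-\delta$, the following hold in both cases (a) and (b), simultaneously for all $\w$, all $\gamma>0$ and all correlation matrices.
\begin{enumerate}
\item Inequality \eqref{eq:target} holds with $C=20$. Hence \eqref{eq:printed} holds with $C=20\max(1,\gamma)$.
\item If $\delta\ge e^{-nH^2}$, then \eqref{eq:printed} holds with $C=20$ for $\gamma>1$ as well.
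\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The constant in \eqref{eq:printed} is therefore absolute unless $\gamma>1$ and, at the same time, $\delta<e^{-nH^2}$, which is $e^{-2n^3h}$ for square layers. An exception of this kind is unavoidable in any proof, because \eqref{eq:printed} divides the confidence term by $\gamma^2$.

\begin{prop}\label{prop:gamma}
No constant $C$ independent of $\gamma$, $\delta$ and $m$ makes \eqref{eq:printed} valid for all values of these parameters.
\end{prop}
\begin{proof}
See Appendix~\ref{app:gamma}.
\end{proof}

\begin{rem}
Theorem~\ref{thm:main} permits $c=1$ and sample-dependent correlation matrices. It does not need the mixture hypothesis~\cite[Assumption~III.4]{jin}. Its proof shows that the right side of \eqref{eq:target} is smallest when every $\R_l$ is the identity, and that this smallest value is a valid bound whatever the correlations are. This observation concerns the bound only, and leaves the experimental findings on S$^2$O untouched.
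\end{rem}

\section{Conclusion}

The robust generalization bound with second-order statistics of weights follows from a greedy approximation of each layer, a union bound over the resulting descriptions, and the unit diagonal of a correlation matrix. The same argument removes the logarithmic factors and covers all margins at once.

\appendices

\section{Proof for Theorem~\ref{thm:plain}}
\label{app:plain}

We use two lemmas. The first approximates one layer, and the second is the usual estimate for the effect on the margin.

\begin{lem}[Greedy approximation]\label{lem:greedy}
Let $r=\sqrt{p+q}$. There is a set $\mathcal Z\subset\mathbb R^{p\times q}$ of size at most $9^{r^2}$ such that every $\A\in\mathbb R^{p\times q}$ admits a sequence $\Z_1,\dots,\Z_j\in\mathcal Z$, $j\ge0$, with
\[
\|\A-(\Z_1+\dots+\Z_j)\|_2\le2r,\qquad jr^2\le\|\A\|_F^2.
\]
\end{lem}
\begin{proof}
Let $\mathcal N_p$ be a maximal set of unit vectors in $\mathbb R^p$ at mutual distances greater than $1/4$. Every unit vector is within $1/4$ of $\mathcal N_p$. The balls of radius $1/8$ around its points are disjoint and lie in a ball of radius $9/8$, so $|\mathcal N_p|\le9^p$. Take
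\[
\mathcal Z=\{r\,\xi\eta^\top:\xi\in\mathcal N_p,\ \eta\in\mathcal N_q\}.
\]

Suppose $\|\Gm\|_2>2r$. Choose unit vectors with $\xi^\top\Gm\eta=\|\Gm\|_2$, and move them in turn to nearest points of $\mathcal N_p$ and $\mathcal N_q$. Each move changes $\xi^\top\Gm\eta$ by at most $\|\Gm\|_2/4$. Afterwards $\xi^\top\Gm\eta>r$, and so
\begin{equation}\label{eq:drop}
\begin{aligned}
\|\Gm-r\xi\eta^\top\|_F^2&=\|\Gm\|_F^2-2r\,\xi^\top\Gm\eta+r^2\\
&<\|\Gm\|_F^2-r^2.
\end{aligned}
\end{equation}
Start from $\Gm=\A$ and repeat this subtraction while $\|\Gm\|_2>2r$. By \eqref{eq:drop}, there are at most $\|\A\|_F^2/r^2$ steps.
\end{proof}

\begin{lem}[Margin perturbation]\label{lem:perturb}
If all layers of the networks $\av=(\A_l)$ and $\vv=(\V_l)$ have spectral norm at most $t$, then
\[
|M_\av(\x,y)-M_\vv(\x,y)|\le2\|\x\|_2\,t^{n-1}\sum_l\|\A_l-\V_l\|_2.
\]
\end{lem}
\begin{proof}
Replace $\A_l$ by $\V_l$ one layer at a time. Since $\phi$ is $1$-Lipschitz and $\phi(0)=0$, the input to layer $l$ has norm at most $t^{l-1}\|\x\|_2$, and the later layers form a $t^{n-l}$-Lipschitz map. The margin is a $2$-Lipschitz function of the output.
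\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:plain}]
\emph{Step 1: a fixed family of events.}
Let $\mathcal Z_l$ be the set given by Lemma~\ref{lem:greedy} for the shape of layer $l$. A \emph{code} $\omega$ consists of one nonempty finite sequence from each $\mathcal Z_l$. Write $j_l$ for the length of the $l$-th sequence and $\Cm_l$ for its sum, and put $|\omega|=\sum_l j_lr_l^2$. Since $9/e^3<1/2$,
\begin{equation}\label{eq:kraft}
\sum_\omega e^{-3|\omega|}\le\prod_{l=1}^n\sum_{j\ge1}(9/e^3)^{jr_l^2}\le1.
\end{equation}

Say that a network $\vv$ \emph{fits} $\omega$ if $\|\V_l-\Cm_l\|_2\le2r_l$ for every $l$. Let $E_\omega$ be the set of examples $(\x,y)$ such that $M_\vv(\x',y)\le0$ for some $\vv$ that fits $\omega$ and some $\x'$ with $\|\x'-\x\|_2\le\epsilon$. This set does not depend on the sample, and it is measurable because it is the projection of a compact set. Apply \eqref{eq:hoeffding} to $E_\omega$ with failure probability $\delta e^{-3|\omega|}$. By \eqref{eq:kraft}, with probability at least $1-\delta$ every code satisfies
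\begin{equation}\label{eq:occam}
\D(E_\omega)\le\widehat\D(E_\omega)+\sqrt{\frac{3|\omega|+\ln(1/\delta)}{2m}}.
\end{equation}
Fix a sample for which this holds.

\emph{Step 2: choosing the code.}
Let $\w$ and $\gamma$ be given. Every attacked input has norm at most $\rho$, and hence margin at most $2\rho P$. If $\gamma\ge2\rho P$, then $\widehat\Lc^{adv}_\gamma(f_\w)=1$ and $\gap_\gamma(\w)\le0$. Otherwise, define the rescaled network $\av$ by
\[
\A_l=\frac{t\,\W_l}{\|\W_l\|_2},\qquad t=\frac{16\rho HP}{\gamma}>8H,
\]
so that $M_\w=Pt^{-n}M_\av$. Apply Lemma~\ref{lem:greedy} to each $\A_l$. The sequences are nonempty because $\|\A_l\|_2=t>2r_l$. They form a code $\omega$ that $\av$ fits, and
\begin{equation}\label{eq:length}
|\omega|\le\sum_l\|\A_l\|_F^2=\frac{256\,\rho^2H^2\Psi}{\gamma^2}.
\end{equation}

\emph{Step 3: comparing the losses.}
Since $\av$ fits $\omega$ and $M_\av$ has the sign of $M_\w$, we have $\Lc^{adv}_0(f_\w)\le\D(E_\omega)$.

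Now let $(\x,y)\in E_\omega$, with witnesses $\vv$ and $\x'$. Both $\vv$ and $\av$ fit $\omega$, so $\|\V_l-\A_l\|_2\le4r_l$, and in particular $\|\V_l\|_2\le t+4r_l$. Scale each $\V_l$ of norm greater than $t$ down to norm $t$. This moves it by at most $4r_l$ and preserves $M_\vv(\x',y)\le0$. We now have $\|\V_l-\A_l\|_2\le8r_l$, and Lemma~\ref{lem:perturb} gives
\[
M_\w(\x',y)=\frac{P}{t^n}M_\av(\x',y)\le\frac{P}{t^n}\cdot2\rho\,t^{n-1}\cdot8H=\gamma.
\]
Hence $\widehat\D(E_\omega)\le\widehat\Lc^{adv}_\gamma(f_\w)$. Substituting these two comparisons and \eqref{eq:length} into \eqref{eq:occam} yields \eqref{eq:plain}.
\end{proof}

\section{Proof for Theorem~\ref{thm:main}}
\label{app:main}

We first check that $\Gamma\ge H$ and $\Delta\ge0$.

Every diagonal entry of $\R^c_l$ equals $h_l$, and every diagonal entry of $\R^r_l$ equals $h_{l-1}$. Therefore
\[
\|\R^c_l\|_2^{1/2}+\|\R^r_l\|_2^{1/2}\ge\sqrt{h_l}+\sqrt{h_{l-1}}\ge r_l,
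\]
which gives $\Gamma\ge H$ in both cases.

The eigenvalues of a correlation matrix are nonnegative and have mean $1$. In case (a), the inequality of arithmetic and geometric means gives $\det\R_l\le1$. In case (b), we have $\Lambda_{l,\min}\le1\le\Lambda_{l,\max}$, so $0\le k_l\le N_l$. The definition of $k_l$ says that
\[
k_l\Lambda_{l,\min}+(N_l-k_l)\Lambda_{l,\max}=N_l.
\]
The weighted form of the same inequality gives $\Lambda_{l,\min}^{k_l}\Lambda_{l,\max}^{N_l-k_l}\le1$. Thus $\Delta\ge0$ in both cases.

Now work on the event of Theorem~\ref{thm:plain}. Since $H^2\Psi\le c^2\Phi$ and $384\le20^2$, part 1 follows from \eqref{eq:plain}.

For part 2, we may assume $\gamma<2\rho P$, as in Step 2 above. Since $\Psi\ge nP^2$,
\[
\ln(1/\delta)\le nH^2\le4\rho^2H^2\Psi/\gamma^2.
\]
The expression under the root in \eqref{eq:plain} is then at most $386\rho^2c^2\Phi/(\gamma^2m)$, which gives \eqref{eq:printed} with $C=20$. \hfill$\square$

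\section{Proof for Proposition~\ref{prop:gamma}}
\label{app:gamma}

Take $n=2$, all widths equal to $2$, $B=1$ and $\epsilon=1/4$. Fix $c$ and any nonsingular correlation matrices. Under $\D$, let $\x=(1,0)^\top$ and let $y$ be uniform on $\{1,2\}$. Put $\gamma=\sqrt m$, $\delta=2^{-m-1}$, $\W_1=\operatorname{diag}(1,0)$ and $\W_2=\operatorname{diag}(2\gamma,0)$.

Throughout the attack ball, the margin is at least $3\gamma/2$ for $y=1$ and is negative for $y=2$. With probability $2^{-m}>\delta$ all training labels equal $1$, and then $\gap_\gamma(\w)=1/2$. On the other hand, $\Psi=8m$ and $\ln(nm/\delta)=\mathcal O(m)$, so the right side of \eqref{eq:printed} is $C\cdot\mathcal O(m^{-1/2})$. For any fixed $C$, this is below $1/2$ when $m$ is large. \hfill$\square$

\end{document}
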